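# The Learning Curve of the Transductive Support Vector Machine: An Optimal Margin Bound and a Phase Transition in the Test Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine (TSVM) labels $u$ test points so as to maximize the margin over these points and $m$ training points together. Its known error bounds, whether stated through the margin or through the number of support vectors, contain a logarithmic factor which the inductive SVM does not need. We ask whether the test points really cost this factor, and find that the two kinds of bound have opposite answers. In terms of the radius $\varrho$ and margin $\gamma$, the TSVM attains the optimal risk $O(\varrho^2/(\gamma^2m))$ for all $m$ and $u$. We also prove a high probability version in terms of the observed margin. In terms of the dimension, the logarithm is real. For hyperplanes through the origin of $\mathbb R^d$, $d\ge3$, we determine the worst-case learning curve for every test size, up to factors depending on $d$. It has order $1/m$, $(\ln\ln m)/m$ or $(\ln m)/m$ according as the test fraction $u/(m+u)$ is below, at or above $1/(d-1)$. For $u\ge2m$ it has order $d\ln(m/d)/m$ with absolute constants, which is the rate of the worst consistent learner.

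## 1. Introduction

An inductive learner chooses a classifier before it sees the points to be classified. A *transductive* learner sees these points in advance and may adapt to them. The best known algorithm that does so is the transductive support vector machine (Vapnik, 1998; Joachims, 1999). Among all labelings of the test set, it selects the one that can be separated, together with the training set, with the largest margin.

Derbeko, El-Yaniv, and Meir (2004) analyzed this machine as a compression scheme. With $m$ training points, $u$ test points and $s$ support vectors, their bound is governed by $s\ln((m+u)/s)/m$. They inferred that one should aim for few support vectors in place of a large margin. Vapnik's margin analysis gives a similar term, with $\varrho^2/\gamma^2$ in the role of $s$. For the inductive SVM the logarithm has since been removed from both kinds of bound (Bousquet, Hanneke, Moran, & Zhivotovskiy, 2020; Hanneke & Kontorovich, 2021, 2026). The machine that uses the test points therefore has *weaker* guarantees than the machine that ignores them. Is this a defect of the analysis or of the machine? The usefulness of unlabeled points has often been questioned (Zhang & Oles, 2000; Ben-David, Lu, & Pál, 2008; Tolstikhin & Lopez-Paz, 2016), but we know of no work on this question.

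We answer it for both kinds of bound. For the margin, the defect is in the analysis. Theorem 8 removes the logarithm for all $m$ and $u$, with or without an offset, and no algorithm can improve on the resulting rate.

For support vectors, the defect is in the machine, and it appears at a sharp threshold. Theorem 11 expresses the worst-case risk of the TSVM without offset in $\mathbb R^d$ through the height of a Galton–Watson tree. For example, when $u=m$ the risk has order $(\ln\ln m)/m$ in $\mathbb R^3$ and $(\ln m)/m$ in $\mathbb R^4$, although four support vectors suffice to describe the solution. On the same samples the inductive SVM has expected risk at most $4/(m+1)$.

The optimization problem of the TSVM is not convex, and its support vectors may be test points whose labels were guessed. The inductive proofs therefore do not apply. Our margin bound starts from a different observation. If the solutions for many training sets nearly agree on every label, then their average is nearly feasible for all of these sets, and optimality forces the solutions to be close together. We then condition on one point at a time and pay for the information revealed by a decrease in variance. This way of trading entropy for variance is borrowed from correlation rounding and measure decomposition (Raghavendra & Tan, 2012; Eldan, 2020).

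In fixed dimension we show that each mistake leaves only $d-1$ candidates for the next one. We then construct samples in which these choices form a complete tree.

## 2. Problem Setup and Known Bounds

### 2.1 Problem Setup

We work in Vapnik's Setting 1. Let $n=m+u$, with $m,u\ge1$. A *full sample* $x_1,\dots,x_n$ in a Hilbert space is fixed, together with labels $y_i\in\{\pm1\}$. Points may be repeated, and $\|x_i\|\le\varrho$. The training set $S$ is a uniformly random $m$-subset of $[n]=\{1,\dots,n\}$, and the test set is $U=[n]\setminus S$. Put
$$p=m/n,\qquad q=u/n .$$

**Definition 1** *A function $g(x)=w\cdot x+b$ is* admissible *for $S$ if*
$$y_ig(x_i)\ge1\quad(i\in S),\qquad |g(x_i)|\ge1\quad(i\in U).$$
*The TSVM returns an admissible function with the smallest $\|w\|$, if there is one. In the* homogeneous *machine $b=0$. In the* affine *machine $b$ is free, and we take $b=\pm1$ when $w=0$. Ties are broken by an arbitrary function of $S$.*

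The observed margin is $\hat\gamma=1/\|w\|$. The set of mistakes is $V(S)=\{i:y_ig(x_i)\le-1\}\subseteq U$. We write $M=|V(S)|$, so that the *transduction risk* is $R=M/u$. Throughout, the TSVM is the exact minimizer, and we do not consider the cost of computing it.

**Remark 2** *If the $n$ labeled examples are i.i.d. (Setting 2), then conditioning on their unordered collection gives Setting 1. Our upper bounds thus apply in Setting 2 as well.*

### 2.2 Known Bounds

Existing bounds that cover the TSVM hold uniformly over a class of hypotheses. The class may consist of all large margin dichotomies (Vapnik, 1998; Catoni, 2007), or of all dichotomies with few support vectors (Derbeko et al., 2004). For a class of VC dimension $d$ and $u\ge m$, the recent localized bound of Yang (2026) gives $O(d\ln(em/d)/m)$. In induction, the best uniform margin bound is $O(L\ln(em/L)/m)$ with $L=\varrho^2/\gamma^2$, and it is tight (Grønlund, Kamma, & Larsen, 2020; Larsen & Schalburg, 2025).

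**Remark 3** *Requiring a large margin on the test points does not remove the logarithm from uniform bounds. Let $u=m$, take orthonormal vectors $e_0,e_1,\dots$, and let the sample consist of about $\frac12\log_2m$ positively labeled copies of each point $e_0+e_j$. With high probability some $j$ is absent from the training set. Then $w=e_0-2e_j$ is admissible and satisfies $\varrho^2\|w\|^2=10$, yet its risk has order $(\ln m)/m$. A bound without the logarithm must use the optimality of the solution.*

We shall use a standard consequence of the optimality conditions and Carathéodory's theorem for cones. A feasible finite system of linear inequalities in $\mathbb R^d$ has a unique solution of minimum norm, and this is also the minimum norm solution of some subsystem of at most $d$ inequalities. We call such a subsystem a *basis*. In particular, the homogeneous TSVM is determined by at most $d$ support vectors. By the leave-one-out argument (Vapnik, 1998), the homogeneous inductive SVM has expected transduction risk at most $d/(m+1)$ on every separable sample.

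## 3. The Structure of Maximum Margin Solutions

This section contains three geometric lemmas. The first is used in Section 4 and the other two in Section 5.

### 3.1 An Averaging Inequality

Normalize $\varrho=1$ and fix $L\ge1$. Let $\Omega_L$ be the family of training sets for which the TSVM solution exists and has $\|w\|^2\le L$. If $w\ne0$, the solution takes both signs on the sample in the affine case, since otherwise a constant would be admissible. Hence $b^2\le L$ on $\Omega_L$.

Given a distribution on a family $F\subseteq\Omega_L$, write $\bar g(x)=\bar w\cdot x+\bar b$ for the mean solution, and let
$$W=\mathbf E\|w-\bar w\|^2+\mathbf E(b-\bar b)^2\le2L$$
be its variance.

**Lemma 4** *Let $\sigma_1,\dots,\sigma_n$ be signs such that $\sigma_i=y_i$ whenever $i$ belongs to some $S\in F$. Put $\psi=\max_i\mathbf E(1-\sigma_ig(x_i))_+$. Then $W\le50L\psi$.*

**Proof** We may assume $\psi<1$. Since $\sigma_i\bar g(x_i)\ge1-\psi$ for all $i$, the function $\bar g/(1-\psi)$ is admissible for every $S\in F$. By optimality, $(1-\psi)\|w\|\le\|\bar w\|$ throughout $F$. Therefore
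$$\mathbf E\|w-\bar w\|^2=\mathbf E\|w\|^2-\|\bar w\|^2\le\big(1-(1-\psi)^2\big)\mathbf E\|w\|^2\le2L\psi. \tag{1}$$
This settles the homogeneous case. For the affine machine we show in Appendix A that $\mathbf E(b-\bar b)^2\le45L\psi$. ∎

### 3.2 Candidates for the Next Mistake

For the rest of Section 3 we consider the homogeneous machine in $\mathbb R^d$. We assume that the full sample is *separable*, meaning that some $w$ has $y_iw\cdot x_i>0$ for all $i$.

Let $\omega_S$ be the inductive SVM solution, that is, the minimum norm solution of $y_iw\cdot x_i\ge1$ for $i\in S$. Let $\mathcal W=\{\omega_S:|S|=m\}$, and for $\omega\in\mathcal W$ let
$$N_\omega=\{i:y_i\,\omega\cdot x_i<1\}.$$
Note that $N_{\omega_S}\subseteq U$.

Branching over the members of a basis is familiar from optimization with few violated constraints (Matoušek, 1995). A basis may have $d$ members. The next lemma saves one of them, and this saving determines the threshold.

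**Lemma 5** *For every $\omega\in\mathcal W$ and $A\subseteq[n]$ there is a set $J(\omega,A)\subseteq[n]\setminus(A\cup N_\omega)$ of size at most $d-1$ with the following property. If $\omega_S=\omega$ and*
$$V(S)\cap N_\omega\subseteq A\subsetneq V(S),$$
*then $J(\omega,A)$ meets $V(S)$.*

**Proof** If no such $S$ exists, take $J=\emptyset$. Otherwise let $S$ be any such set, $\hat w$ its TSVM solution, and $V=V(S)$. Put $s_i=-y_i$ for $i\in A$ and $s_i=y_i$ for $i\notin A$, and consider the system
$$s_i\,w\cdot x_i\ge1,\qquad i\in[n]. \tag{2}$$
We find a set $I$ of at most $d$ indices, depending only on $(\omega,A)$, such that each of $\hat w$ and $\omega$ violates an inequality indexed by $I$.

Suppose first that (2) is feasible. Let $w_A$ be its minimum norm solution and $I$ a basis. Since $A\subseteq U$, the vector $w_A$ is admissible for $S$, so
$$\|\omega\|\le\|\hat w\|\le\|w_A\|.$$
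We have $\hat w\ne w_A$ because $A\ne V$. Also $\omega\ne w_A$: otherwise the three norms are equal, and uniqueness of the inductive solution gives $\hat w=\omega=w_A$. As $w_A$ is the unique minimum norm solution of the subsystem $I$, neither $\hat w$ nor $\omega$ satisfies that subsystem.

Suppose next that (2) is infeasible. Then the open halfspaces $\{w:s_iw\cdot x_i>0\}$ have no common point. Apply Helly's theorem in the $(d-1)$-dimensional affine space
$$\Pi=\{w:w\cdot\omega=\|\omega\|^2\}.$$
It gives a set $I$ of at most $d$ of these halfspaces with no common point in $\Pi$. Now $\omega\in\Pi$. The optimality of $\omega$ gives $\hat w\cdot\omega\ge\|\omega\|^2>0$, so a positive multiple of $\hat w$ lies in $\Pi$ too. Thus $I$ is again as required.

Finally, $\omega$ can violate (2) only on $A\cup N_\omega$, so $J=I\setminus(A\cup N_\omega)$ has at most $d-1$ elements. The vector $\hat w$ violates (2) only on $V\setminus A$, which is disjoint from $A\cup N_\omega$. Hence $J$ meets $V$. ∎

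### 3.3 A Tree of Mistakes

We now show that $d-1$ choices can occur at every step. Consider the complete $(d-1)$-ary tree of depth $k$, whose root has depth $0$.

**Lemma 6** *Let $d\ge3$ and $k\ge1$. There is a separable set of labeled points $x_v\in\mathbb R^d$, one for each node of the tree, with the following property. Let the full sample consist of at least one copy of each point, and let $S$ contain a copy of the root. Call a non-root node* open *if it has no copy in $S$. If a path of $j$ open nodes descends from the root, then every homogeneous TSVM solution misclassifies at least $j$ nodes.*

**Proof** Put $\kappa=d-1$ and $\iota=\kappa/(\kappa-1)>1$. Let $e_1,\dots,e_\kappa\in\mathbb R^{\kappa-1}$ be the unit vertices of a regular simplex, so that $\sum_ae_a=0$ and $\|e_a-e_{a'}\|^2=2\iota$ for $a\ne a'$. Choose $\beta\in(0,1/2)$ so small that
$$\frac1{(1-\beta)^2}+\iota\beta^2<\iota,\qquad \sqrt{2\iota}-\frac{2\beta}{1-\beta}>\sqrt{1+\iota}. \tag{3}$$
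Give the root the center $\xi=0$. Give the children of a node $v$ of depth $j$ the centers $\xi_v+\beta^je_a$. Set
$$I_j=\iota\beta^{2j},\qquad O_j=(1+\iota)\beta^{2j-2},$$
so that $O_{j+1}=I_j+\beta^{2j}$.

*Linear forms.* Write $w\in\mathbb R^d$ as $w=(\varepsilon\tau,\varepsilon s,t)$, where $\tau\in\mathbb R^{\kappa-1}$ and $s,t\in\mathbb R$. The number $\varepsilon>0$ is chosen below. For $v$ of depth $j$ define
$$P_v(w)=s-2\tau\cdot\xi_v+t\|\xi_v\|^2,\qquad f_v(w)=\frac{2P_v(w)-t(I_j+O_j)}{O_j-I_j}.$$
When $t=1$, the values $P_v=I_j$ and $P_v=O_j$ correspond to $f_v=-1$ and $f_v=1$. The average of $P_c$ over the children $c$ of $v$ is $P_v+t\beta^{2j}$, and $O_{j+1}-I_{j+1}=\beta^2(O_j-I_j)$. Substituting gives the identity
$$(1+\beta^2)\,t=-f_v(w)+\frac{\beta^2}{\kappa}\sum_cf_c(w). \tag{4}$$

*A vector for each node.* For $v$ of depth $j$, let $w_v$ have $\tau=\xi_v$, $s=\|\xi_v\|^2+I_j$ and $t=1$. For any node $v'$, of depth $i$ say,
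$$P_{v'}(w_v)=\|\xi_v-\xi_{v'}\|^2+I_j .$$
There are four cases.

- If $v'=v$ then $f_{v'}(w_v)=-1$, and if $v'$ is a child of $v$ then $f_{v'}(w_v)=1$.
- If $v'$ is a proper ancestor of $v$, then $\|\xi_v-\xi_{v'}\|\le\beta^i/(1-\beta)$. By (3), $P_{v'}<I_i$, so $f_{v'}(w_v)<-1$.
- If $i\ge j+2$, then $P_{v'}\ge I_j>O_i$, so $f_{v'}(w_v)>1$.
- Otherwise the last common ancestor has depth $l<\min\{i,j\}$, and $\|\xi_v-\xi_{v'}\|\ge\beta^l(\sqrt{2\iota}-2\beta/(1-\beta))$. By (3), $P_{v'}>O_{l+1}\ge O_i$, so $f_{v'}(w_v)>1$.

*The sample.* The finitely many values $|f_{v'}(w_v)|$ do not depend on $\varepsilon$. Choose $a_0>a_1>\dots>a_k=1$ with $a_0$ smaller than each of these values that exceeds $1$. For $v$ of depth $j$, define $x_v$ by
$$w\cdot x_v=f_v(w)/a_j\quad\text{for all }w.$$
Label the root $-1$ and all other nodes $+1$. The vector with $\tau=0$, $s=O_1$, $t=1$ separates this sample, because $P_v\ge O_1$ at every node and $2P_{\rm root}=2O_1<O_0$.

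Put
$$t_i=\frac{a_i+\beta^2a_{i+1}}{1+\beta^2},\qquad 0\le i<k.$$
These numbers decrease, and $t_i>a_{i+1}$. Since $\|w_v\|\to1$ as $\varepsilon\to0$, we can fix $\varepsilon$ so that $a_j\|w_v\|<t_{j-1}$ for every node $v$ of depth $j\ge1$.

*The mistakes.* Let the open path end at $v$, of depth $j\ge1$. By the four cases, $a_jw_v$ has inner product at most $-1$ with the points on the path from the root to $v$, and at least $1$ with all other points. It is therefore admissible, and any TSVM solution has $t\le\|w\|<t_{j-1}$.

Suppose this solution classifies a node of depth $i<j$ as negative and all its children as positive. Then (4) gives $t\ge t_i\ge t_{j-1}$, a contradiction. The root is classified as negative, so there is a negatively classified node at each of the depths $1,\dots,j$. ∎

## 4. An Optimal Margin Bound

The results of this section hold for both machines and for arbitrary labels. We first bound an exponential moment of the number of mistakes.

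**Theorem 7** *Let $\varrho=1$ and $L\ge1$. Then*
$$\mathbf E\big[(1+p/2)^M\,\mathbb I\{S\in\Omega_L\}\big]\le e^{2000\,qL}.$$

**Proof** Call the left-hand side $Z$, and assume $\Omega_L\ne\emptyset$. Put $z=q(1+p/2)$, so that $1-z=p(1-q/2)$. Let $\nu$ be the distribution on $\Omega_L$ given by
$$\nu(S)=\mathbf{Pr}\{S\}\,(z/q)^{M(S)}/Z.$$
For $F\subseteq\Omega_L$, the mean solution and the variance $W(F)$ refer to $\nu(\cdot\mid F)$.

We treat small and large test sets together, with the following definitions.

| | $T(S)$ | $\alpha$ | $\zeta$ |
|---|---|---|---|
| $q\le1/2$ | $V(S)$ | $1$ | $z$ |
| $q>1/2$ | $U$ | $ep$ | $1$ |

In both rows $V(S)\subseteq T(S)\subseteq U$ and $\zeta\le2q$. Moreover $\lambda=\ln\frac{\alpha}{1-z}$ satisfies $0\le\lambda\le4q$.

*States.* A *state* is a triple $(F,B,D)$ in which $\emptyset\ne F\subseteq\Omega_L$, and $B,D\subseteq[n]$ satisfy
$$B\cap T(S)=\emptyset,\qquad D\subseteq T(S)\qquad\text{for all }S\in F.$$
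Under the uniform choice of $S$, every state satisfies
$$\mathbf{Pr}\{F\}\le\alpha^{|B|}q^{|D|}. \tag{5}$$
For $q\le1/2$ this follows from $\mathbf{Pr}\{D\subseteq U\}\le q^{|D|}$. For $q>1/2$ we have $|D|\le u\le n-|B|$, and so
$$\mathbf{Pr}\{B\subseteq S,\ D\subseteq U\}\le p^{|B|}\Big(\frac u{n-|B|}\Big)^{|D|}=p^{|B|}q^{|D|}\Big(1+\frac{|B|}{n-|B|}\Big)^{|D|}\le(ep)^{|B|}q^{|D|}.$$

*The potential.* Put $K=50e\zeta L$ and define
$$\Phi(W)=2\lambda W+2\int_0^W\ln\Big(1+\frac{K^2}{s^2}\Big)ds,$$
$$\Psi(F,B,D)=\ln\frac1{\nu(F)}+|B|\ln\alpha+|D|\ln z+\Phi(W(F)).$$
The function $\Phi$ is increasing and concave, and the integral over $(0,\infty)$ equals $\pi K$. Hence
$$\Psi(\Omega_L,\emptyset,\emptyset)\le\Phi(2L)\le4\lambda L+2\pi K\le2000\,qL. \tag{6}$$

Among the states that minimize $\Psi$, choose $(F,B,D)$ with $|F|-|D|$ smallest. Let $\bar g$ be its mean solution and $W$ its variance. We claim that
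$$y_i\bar g(x_i)\ge0\ \text{ for all }i\notin D,\qquad\text{and}\qquad W=0. \tag{7}$$

Given (7), the solution equals $\bar g$ throughout $F$, and all its mistakes lie in $D$. By (5),
$$Z\,\nu(F)\le(z/q)^{|D|}\,\mathbf{Pr}\{F\}\le\alpha^{|B|}z^{|D|}.$$
Thus $\ln Z\le\Psi(F,B,D)$, and (6) proves the theorem.

*Splitting a state.* To prove (7), we show that its failure lets us split $F$ into parts $F_1,F_2$, of conditional probabilities $\pi_1,\pi_2$, as follows. Each nonempty part carries a state with smaller $|F|-|D|$, and the weighted average of $\Psi$ does not increase. This contradicts the choice of the state.

For any split, let $\Delta=W-\pi_1W(F_1)-\pi_2W(F_2)$. By the law of total variance and $\|x_i\|^2+1\le2$,
$$2\Delta\ge\pi_1\big(\mathbf E[g(x_i)\mid F_1]-\bar g(x_i)\big)^2\qquad\text{for every }i. \tag{8}$$
By concavity, the last term of $\Psi$ decreases on average by at least
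$$\Delta\,\Phi'(W)=2\lambda\Delta+2\Delta\ln(1+K^2/W^2), \tag{9}$$
which we read as zero if $W=0$. It suffices to show that the average increase $\Gamma$ of the first three terms is at most (9).

*Case 1: $y_i\bar g(x_i)<0$ for some $i\notin D$.* Let $F_1=\{S\in F:i\notin T(S)\}$ and $F_2=F\setminus F_1$. On $F_1$ we have $y_ig(x_i)\ge1$. Hence $F_2\ne\emptyset$ and $i\notin B$, and (8) gives $2\Delta\ge\pi_1$. Use the states $(F_1,B\cup\{i\},D)$ and $(F_2,B,D\cup\{i\})$, omitting the first if $F_1$ is empty. Since relative entropy is nonnegative,
$$\Gamma=\lambda\pi_1+\pi_1\ln\frac{1-z}{\pi_1}+\pi_2\ln\frac z{\pi_2}\le\lambda\pi_1\le2\lambda\Delta .$$

*Case 2: $y_i\bar g(x_i)\ge0$ for all $i\notin D$, but $W>0$.* Choose signs with $\sigma_i\bar g(x_i)\ge0$ for all $i$ and $\sigma_i=y_i$ for $i\notin D$. No member of $F$ meets $D$, so Lemma 4 gives an index $i$ with
$$\psi=\mathbf E(1-\sigma_ig(x_i))_+\ge\frac W{50L}>0 .$$
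Let $F_1=\{S\in F:\sigma_ig(x_i)\le-1\}$ and $F_2=F\setminus F_1$. On $F_2$ we have $\sigma_ig(x_i)\ge1$. Both parts are nonempty, because $\psi>0$ and $\sigma_i\bar g(x_i)\ge0$. With $a=\mathbf E[-\sigma_ig(x_i)\mid F_1]\ge1$ we get
$$\psi=\pi_1(1+a)\le2a\pi_1,\qquad 2\Delta\ge\pi_1a^2,$$
the second inequality by (8).

If $q>1/2$, keep $B$ and $D$ in both parts. If $q\le1/2$, every index in $D$ is misclassified throughout $F$, whereas the sign of $g(x_i)$ varies. So $i\notin D$ and $\sigma_i=y_i$. Then $i\in T(S)$ on $F_1$, and we add $i$ to $D$ in that part. In either case, using $\pi_2\ln(1/\pi_2)\le\pi_1$,
$$\Gamma\le\pi_1\ln\frac{e\zeta}{\pi_1}\le\pi_1\ln\frac{2aK}W\le\pi_1\ln\Big(1+\frac{a^2K^2}{W^2}\Big)\le\pi_1a^2\ln\Big(1+\frac{K^2}{W^2}\Big).$$
This is at most (9), and (7) follows. ∎

**Theorem 8 (Transductive Margin Bound)** *There is an absolute constant $C$ such that the following hold for both machines, all $m,u\ge1$, and every labeled full sample.*

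*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, if the TSVM solution exists then*
$$R\le C\left(\frac{\varrho^2}{\hat\gamma^2m}+\Big(\frac1m+\frac1u\Big)\ln\frac e\delta\right).$$

*(b) If the full sample is separated with margin $\gamma\le\varrho$ by a function of the type used by the machine, then*
$$\mathbf ER\le C\,\frac{\varrho^2}{\gamma^2m}.$$

**Proof** Rescale so that $\varrho=1$, and note that $\ln(1+p/2)\ge0.4p$.

In (b), every training set lies in $\Omega_L$ for $L=1/\gamma^2$. Theorem 7 and Jensen's inequality give $0.4p\,\mathbf EM\le2000qL$. Since $q/(pu)=1/m$, we obtain $\mathbf ER\le5000L/m$.

For (a), apply Theorem 7 and Markov's inequality with $L=j/q$ for $j=1,2,\dots$:
$$\mathbf{Pr}\big\{S\in\Omega_{j/q},\ \ 0.4pM>2001j+\ln(1/\delta)\big\}\le\delta e^{-j}.$$
With probability at least $1-\delta$ none of these events occurs. Now take $j=\lfloor q/\hat\gamma^2\rfloor+1$ and use $1/(pu)=1/m+1/u$. ∎

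The proof gives $C=5003$, and we have not tried to optimize this value. Part (a) depends only on observable quantities and does not assume that the true labels are separable.

**Remark 9** *The rate in (b) is optimal for every $u$, by the usual shattering argument (compare Tolstikhin & Lopez-Paz, 2016). Give $L$ orthonormal vectors independent random labels, where $2\le L\le m$. The margin is at least $L^{-1/2}$. Repeat all but one of them $r=\max\{1,\lfloor n/(2m)\rfloor\}\ge n/(4m)$ times, and fill the sample with the last. Each of the first $L-1$ is absent from $S$ with probability at least $q/2$. Every algorithm therefore has expected risk at least $(L-1)/(16m)$ for some labeling.*

## 5. Learning Curves in Terms of the Dimension

Let $\Lambda_d(m,u)$ be the supremum of $\mathbf ER$ for the homogeneous TSVM over all separable full samples in $\mathbb R^d$. All bounds below hold for every way of breaking ties. We write $\asymp$ for equality up to absolute constant factors, and $\asymp_d$ when the factors may depend on $d$.

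### 5.1 Large Test Sets

**Theorem 10** *If $d\ge3$, $m\ge8d$ and $u\ge2m$, then*
$$\Lambda_d(m,u)\asymp\frac{d\ln(m/d)}m.$$

**Proof** The set $S$ can be generated by drawing $m$ indices with replacement and completing the result at random to an $m$-set. For a class of VC dimension $d$, with probability at least $1-\delta$, every hypothesis consistent with $m$ independent examples has error at most
$$\frac2m\Big(d\log_2\frac{2em}d+\log_2\frac2\delta\Big)$$
(Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). This bounds $M/n$. Integrating over $\delta$ and using $n\le3u/2$ gives the upper bound.

For the lower bound, put $k=\lfloor\log_2(m/d)\rfloor-2\ge1$ and $r=\lfloor n/(3m)\rfloor\ge1$. Place the binary tree sample of Lemma 6, of depth $k$, in each of $\lfloor d/3\rfloor$ orthogonal copies of $\mathbb R^3$. The TSVM problem then splits into separate problems, one for each block.

Take $r$ copies of each non-root node. This uses at most $n/18$ points. Divide the remaining points evenly among the roots. Each root gets at least $2n/d$ copies, so it is absent from $S$ with probability at most $e^{-2m/d}\le e^{-16}$.

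Reveal, one non-root node at a time, which of its copies lie in $S$. Whatever has been revealed, the next node fails to be open with probability at most $rm/(17n/18)\le6/17$. The open nodes therefore dominate independent percolation with parameter $11/17$. On the binary tree this percolation survives with probability $1-(6/11)^2>0.7$.

By Lemma 6, each block contributes at least $rk$ mistakes with probability at least $1/2$. Since $r\ge n/(6m)$ and $k\ge\frac14\log_2(m/d)$, the lower bound follows. ∎

Taking $d=3$ shows that no bound of the form $f(s)/m$, in terms of the number $s$ of support vectors, can hold for the TSVM. Some logarithmic factor is thus unavoidable in compression bounds of the kind given by Derbeko et al. (2004, Section 5.1).

### 5.2 Arbitrary Test Sets

Consider a Galton–Watson process that starts from one individual and has $\mathrm{Binomial}(d-1,q)$ offspring. Let $H\in\{0,1,\dots,\infty\}$ be the index of its last nonempty generation.

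**Theorem 11 (Learning Curve)** *For every $d\ge3$ there is $m_0$ such that, for all $m\ge m_0$ and all $u\ge1$,*
$$\Lambda_d(m,u)\asymp_d\Big(\frac1m+\frac1u\Big)\,\mathbf E\min\{H,\ln m\}.$$

**Proof** If $q\ge2/3$, then $H=\infty$ with probability at least $3/4$, and the claim follows from Theorem 10. So let $q<2/3$. Then $1/m+1/u\asymp1/u$, and we must show that the largest value of $\mathbf EM$ has order $h(\ln m)$, where
$$h(k)=\mathbf E\min\{H,k\}.$$
The function $h$ is nondecreasing and concave with $h(0)=0$. Changing $k$ by a constant factor therefore changes $h(k)$ by at most that factor. Also $h(k)\ge q$ for $k\ge1$.

*Lower bound.* Use Lemma 6 with the largest $k$ for which the tree has at most $\sqrt m$ non-root nodes, so that $k\asymp_d\ln m$. Take one copy of each non-root node and fill the sample with copies of the root. Then $S$ always contains a copy of the root, and $M$ is at least the length of the longest open path.

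If $(d-1)q\le1/2$, then $\mathbf EM\ge q$, while
$$h(k)\le\sum_{j\ge1}((d-1)q)^j\le2dq.$$

Otherwise $u\ge m/(2d)$. When the nodes are revealed in turn, each is open with conditional probability at least $(u-\sqrt m)/n\ge\theta q$, where $\theta=1-2d/\sqrt m$. Percolation with parameter $\theta q$ is obtained by thinning percolation with parameter $q$, and a given path of length $j$ survives the thinning with probability $\theta^j$. Hence
$$\mathbf{Pr}\{M\ge j\}\ge\theta^k\,\mathbf{Pr}\{H\ge j\},\qquad j\le k.$$
For large $m$ we have $\theta^k\ge1/2$, and so $\mathbf EM\ge h(k)/2$.

*Upper bound.* Fix a separable sample. By Sauer's lemma, the sets $V(S)$ have at most $(j+1)^d$ traces on any $j$ indices. In particular $\mathbf{Pr}\{M>k\}\le(n+1)^dq^k$. Since $n\le3m$, we can choose an integer $k\asymp_d\ln m$ with $n\,\mathbf{Pr}\{M>k\}\le q$. It remains to bound $\mathbf E\min\{M,k\}$.

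We first count inductive solutions by the method of Clarkson and Shor (1989). Fix a basis for each $\omega\in\mathcal W$. Form a random set $S'$ by including each index independently with probability $1/4$. If $S'$ contains the basis of $\omega$ and avoids $N_\omega$, then $\omega_{S'}=\omega$. These events are disjoint, so
$$\sum_{\omega\in\mathcal W}(3/4)^{|N_\omega|}\le4^d. \tag{10}$$

For each $\omega\in\mathcal W$ and each trace $A_0$ on $N_\omega$, form a tree of index sets. Its root is $A_0$, and the children of $A$ are the sets $A\cup\{i\}$ for $i\in J(\omega,A)$. Mark the corresponding edge with $i$. Each vertex has at most $d-1$ children. The marks lie outside $N_\omega$ and are distinct along any path from the root.

For an arbitrary $U\subseteq[n]$, let $H_{\omega,A_0}(U)$ be the length of the longest path from the root whose marks all lie in $U$. Define
$$Y(U)=\sum_{\omega,A_0}\mathbb I\{N_\omega\subseteq U\}\big(|N_\omega|+\min\{H_{\omega,A_0}(U),k\}\big).$$
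For an actual split, take $\omega=\omega_S$ and $A_0=V(S)\cap N_\omega$. Repeated use of Lemma 5 gives a path from $A_0$ to $V(S)$, and its marks lie in $U$. Thus $\min\{M,k\}\le Y(U)$.

Let $U'$ contain each index independently with probability $q$. The function $Y$ is increasing. Also $\mathbf{Pr}\{|U'|\ge u\}\ge1/2$, because an integer mean of a binomial distribution is a median (Kaas & Buhrman, 1980). Hence $\mathbf EY(U)\le2\,\mathbf EY(U')$.

The variable $H_{\omega,A_0}(U')$ is independent of the event $\{N_\omega\subseteq U'\}$. It is also stochastically dominated by $H$, by the following argument (compare McDiarmid, 1981). For one mark $i$ at a time, replace the coin shared by the edges marked $i$ with independent coins. Condition on all other coins. Since no path uses $i$ twice, the existence of an open path of a given length is either already decided, or is equivalent to one of a certain set of edges marked $i$ being open. In the latter case its probability is $q$ before the replacement and at least $q$ after it. After all replacements we have independent percolation on a subtree of the $(d-1)$-ary tree.

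Writing $j_\omega=|N_\omega|$, and using $jq^j\le\frac32j(2/3)^jh(k)$, we obtain
$$\mathbf EY(U')\le\sum_\omega(j_\omega+1)^dq^{j_\omega}\big(j_\omega+h(k)\big)\le\frac32\,h(k)\sum_\omega(j_\omega+1)^{d+1}\Big(\frac23\Big)^{j_\omega}.$$
By (10), the last sum is at most $4^d\max_j(j+1)^{d+1}(8/9)^j$, which depends only on $d$. ∎

**Corollary 12 (Phase Transition)** *Fix $d\ge3$ and the test fraction $q=u/(m+u)$. As $m\to\infty$,*
$$\Lambda_d(m,u)=\begin{cases}\Theta(1/m),&q<1/(d-1),\\[2pt] \Theta\big((\ln\ln m)/m\big),&q=1/(d-1),\\[2pt] \Theta\big((\ln m)/m\big),&q>1/(d-1).\end{cases}$$

**Proof** In the first case $0<\mathbf EH<\infty$, and in the third $\mathbf{Pr}\{H=\infty\}>0$. In the second case the offspring distribution has mean $1$ and variance $1-q>0$. Kolmogorov's estimate (Athreya & Ney, 1972) then gives $\mathbf{Pr}\{H\ge j\}\sim2/((1-q)j)$, and we sum over $j\le\ln m$. ∎

**Remark 13** *The loss disappears if the machine is shown fewer test points at a time. Divide the test set at random into batches of size at most $m/(2d)$, and run the TSVM on each batch separately. Conditioned on the union of the training set and one batch, this is Setting 1 with $(d-1)q\le1/2$. By Theorem 11 the expected risk is $O_d(1/m)$.*

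**Remark 14** *The affine machine also has worst-case risk $\Omega((\ln m)/m)$ for fixed $q>1/(d-1)$. Add to the sample of Lemma 6 the points $\pm(0,\dots,0,1)$ with labels $\pm1$. Fill the sample with equally many copies of these two points and of the root, so that all three occur in $S$ with high probability. If an open path reaches a leaf $v$, then $w_v$ is admissible, and the solution satisfies $1+|b|\le t\le\|w_v\|$. By (4), a negative internal node with only positive children would force $t\ge t_{k-1}(1-|b|)$. This is impossible for small $\varepsilon$, since $t_{k-1}>1$ and $\|w_v\|\to1$. Hence $M\ge k$, and such a path exists with constant probability by the proof of Theorem 11.*

## 6. Concluding Remarks

Maximizing the margin over the test points costs at most a constant factor when complexity is measured by the margin. When it is measured by the dimension or the number of support vectors, the cost can be a full logarithm. For the homogeneous machine this cost sets in at test fraction $1/(d-1)$. The two results are consistent because the ratio $\varrho/\gamma$ in Lemma 6 grows with the depth of the tree.

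The following questions remain open.

1. Where is the threshold for the affine machine? Remark 14 shows only that it is at most $1/(d-1)$.

2. Lemma 6 needs every node to occur in the full sample, which is unlikely for independent draws when $u=O(m)$. Is the risk in Setting 2 of order $1/m$ for every fixed $d$ and $u/m$? This would separate the two settings for a standard algorithm, and bears on the first open question of Derbeko et al. (2004).

3. Theorem 10 is sharp in $d$, but Theorem 11 is not. What is the dependence on $d$ when $1/d\ll q\ll1$?

4. Lemma 4 uses exact optimality and a hard margin. Does a version of Theorem 8 hold for the soft margin machine?

## Appendix A. Proof of Lemma 4 for the Affine Machine

**Proof** We assume $\psi<1$ and show that $\mathbf E(b-\bar b)^2\le45L\psi$. If all the $\sigma_i$ are equal, that constant is the solution for every $S\in F$, and there is nothing to prove.

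Otherwise let $x_+$ minimize $\bar g$ among the points with $\sigma_i=1$, and let $x_-$ maximize $\bar g$ among the points with $\sigma_i=-1$. Then $\bar g(x_-)<0<\bar g(x_+)$, and in particular $\bar w\ne0$. Put $G=\bar g(x_+)-\bar g(x_-)$. A translate of $2\bar g/G$ is admissible for every $S\in F$, so
$$\|\bar w\|\le\mathbf E\|w\|\le2\|\bar w\|/G.$$
Thus $G\le2$ and $|\bar g(x_\pm)|\le2$.

Fix $S\in F$. Put $r=\|w-\bar w\|$ and $\ell_\pm=(1\mp g(x_\pm))_+$. For every $i$,
$$b-\bar b\le g(x_i)-\bar g(x_i)+r. \tag{11}$$
If $g\equiv-1$, applying (11) at $x_+$ gives $b-\bar b\le r$.

Otherwise $g(x_j)=1$ for some $j$. This is clear if $g\equiv1$. If $w\ne0$ and there were no such $j$, we could shift and rescale $g$ to reduce $\|w\|$. There are now two cases.

- If $\sigma_j=1$, then $\bar g(x_j)\ge1-\psi$, and (11) gives $b-\bar b\le\psi+r$.
- If $\sigma_j=-1$, then $\bar w\cdot(x_--x_j)\ge0$, so $g(x_-)\ge1-2r$. Hence $1\le\ell_-/2+r$, and (11) at $x_-$ gives
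$$b-\bar b\le(\ell_--1)+2+r\le\tfrac32\ell_-+2r.$$

The same argument with signs reversed bounds $\bar b-b$. Therefore
$$|b-\bar b|\le2r+\max\{\psi,\tfrac32\ell_-,\tfrac32\ell_+\}.$$
We have $\mathbf E\ell_\pm\le\psi$ and $\ell_\pm\le1+2\sqrt L\le3L$, so $\mathbf E\ell_\pm^2\le3L\psi$. Together with (1), this yields
$$\mathbf E(b-\bar b)^2\le8\,\mathbf Er^2+2\psi^2+\tfrac92\,\mathbf E(\ell_-^2+\ell_+^2)\le(16+2+27)L\psi. \qquad∎$$
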